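# Selecting Multiple Web Adverts in Polynomial Time - the Regret Cost of State Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regret that must be paid for computational efficiency when choosing lists of adverts for users whose interests are hidden. In the bandit model of Edwards and Leslie, each context is a probability distribution over latent user states and the only feedback is which advert, if any, was clicked. We measure regret slot by slot against the greedy choice, and allow factors polynomial in the numbers of adverts, states and slots. Under either of their click models, a policy using exact Bayesian updating has regret $\tilde O(T^{1/2})$ over $T$ users. We give a polynomial-time policy with regret $\tilde O(T^{2/3})$ for every sequence of contexts, including adaptive sequences and those from which the advert weights cannot be identified. Assuming that learning parity with noise is subexponentially hard, we prove that no polynomial-time policy has a smaller exponent. The same exponents govern regret against the greedy oracle when its choices before the last slot are separated by a margin $\delta$, allowing factors polynomial in $1/\delta$.

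**Keywords:** multi-armed bandits, contextual bandits, latent states, diverse recommendation, computational complexity

## 1 Introduction

We present matching bounds on the regret exponent of polynomial-time methods for choosing a diverse list of web adverts, the lower bound resting on a cryptographic assumption. The setting is that of Edwards & Leslie (2020). A publisher shows $m$ out of $k$ adverts to each of $T$ users. Each user is in one of $n$ *states*. The publisher receives a probability distribution over the states, but never sees the state itself, and must learn from clicks which adverts suit which users.

Suppose, for example, that users searching for "jaguar" divide between motorists and wildlife enthusiasts in fixed proportions. The click rate of one advert does not tell us which group it attracts. Yet this matters when choosing a second advert to put beside it. The contexts may fail to identify exactly those features of the adverts that determine a good list.

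Edwards & Leslie (2020) identify two obstacles. Exact Bayesian updating is impractical, so they use an approximation, and learning is unreliable unless the contexts vary enough. They prove that their policy tries every advert infinitely often, provided that contexts sometimes reveal the state, and they leave a finite time regret bound open. This raises two questions. Can a polynomial-time policy learn with no condition on the contexts? If so, can it do as well as exact updating? We answer yes to the first and, under the cryptographic assumption, no to the second.

Our contributions are listed below. Regret is measured against the best advert for each slot given the earlier ones, and factors polynomial in $k$, $n$, $m$ and $\log T$ are omitted. We:

- Give a polynomial-time policy with regret $T^{2/3}$ for arbitrary contexts. It does not estimate the advert weights and need not be told which click model is true.
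- Prove that the exponent $2/3$ cannot be improved in polynomial time if learning parity with noise is subexponentially hard. This holds even for independent, identically distributed contexts.
- Show that exact Bayesian updating gives regret $T^{1/2}$, so that the gap is purely computational. Under the probabilistic click model this rate is reached in polynomial time if the state is revealed after each user leaves.

Section 2 reviews earlier work and Section 3 states the problem and the main theorem. Section 4 treats inference, first exactly and then by a method that avoids the weights. Section 5 turns the latter into a policy, Section 6 gives the lower bound, and Section 7 discusses limitations. Proofs are in the appendices.

## 2 Related Work

Our problem combines (i) interacting adverts, (ii) feedback from a single click, (iii) a new context at each step, and (iv) a state that is never observed.

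Radlinski et al. (2008) and Streeter & Golovin (2008) learn diverse lists with one learner per slot, but compete with a fixed list. Kveton et al. (2015) study single-click feedback with independent adverts. Yue & Guestrin (2011) and Gupta et al. (2018) allow interactions, but the gain from an advert is linear in *known* features of the adverts above it. Here those features are unknown. Li & Stoltz (2026) study contextual bandits with latent states and one arm per step.

Nie et al. (2023) convert offline set choosing algorithms into bandit policies with $T^{2/3}$ regret, and Tajdini et al. (2024) prove $T^{2/3}$ lower bounds against a greedy benchmark. Both concern one fixed reward function, and that lower bound is statistical. With changing contexts a greedy algorithm may ask about new sets at every step, so sampling each requested set repeatedly does not work. Foster & Rakhlin (2021) reduce submodular contextual bandits to online regression, which leaves open how to carry out the regression efficiently. Our $T^{1/2}$ bound is a short application of the related reduction of Abe & Long (1999) and Foster & Rakhlin (2020).

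Our efficient predictor descends from methods that learn automata by splicing strings together (Angluin 1987, Beimel et al. 2000), and their noise-tolerant versions (Liu & Moitra 2025, Golowich et al. 2025). From Golowich et al. (2025) we take the ideas of solving a linear program for each new sequence and of bounding the number of corrections by a potential argument. Those methods can repeat a query at will. We cannot recall a user, and a context may never return. The auditing scheme of Section 5 overcomes this at the optimal exponent.

Gaps between efficient and unrestricted learning are known in reinforcement learning (Kane et al. 2022, Golowich et al. 2024). Our lower bound uses the one-term-per-bit-pattern encoding of Daniely & Vardi (2021). It also uses the balance between costly and free information that produces $T^{2/3}$ rates in partial monitoring (Cesa-Bianchi et al. 2006). In our case the free information is statistically sufficient, but cannot be decoded efficiently.

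## 3 Problem Formulation

### 3.1 Users and Click Models

The adverts are $1,\dots,k$, and the policy knows $k$, $n$, $m\le k$ and $T\ge2$. At step $t$ it observes a *topic preference vector* $\mathbf q_t$, a distribution on the $n$ states. This may depend on everything that happened before step $t$. The policy displays an ordered list $A_t$ of $m$ distinct adverts. A user with hidden state $x_t\sim\mathbf q_t$ clicks the first attractive advert, if there is one, and the policy sees this outcome.

Edwards & Leslie (2020) give two models, each with unknown weights $w_{a,x}$, which we allow to lie in $[0,1]$. In the *Probabilistic Click Model* (PCM), adverts attract a user in state $x$ independently, with probabilities $w_{a,x}$. In the *Threshold Click Model* (TCM), the user draws one threshold uniformly from $(0,1)$ and is attracted by the adverts whose weights exceed it. Our efficient policy covers a larger class.

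**Definition 3.1** (Finite Type Click Model). *A user in state $x$ has one of $r\ge n$ types, drawn from column $x$ of an unknown $r\times n$ stochastic matrix $\Pi$. Given type $z$, adverts attract independently, and advert $a$ fails to attract with unknown probability $v_{a,z}$.*

PCM has $r=n$. TCM has $r\le n(k+1)$, a type being a state together with the interval between consecutive weights that contains the threshold.

Let $\circ$ denote the coordinatewise product. For a set $B$, let $\mathbf v(B)\in[0,1]^r$ be this product of the vectors $\mathbf v_a$, $a\in B$, with $\mathbf v(\emptyset)=\mathbf 1$. The probability that nothing in $B$ attracts the user is

$$S(B,\mathbf q)=(\Pi\mathbf q)\cdot\mathbf v(B)=\mathbf q\cdot\boldsymbol\theta_B,\qquad \boldsymbol\theta_B=\Pi^\top\mathbf v(B)\in[0,1]^n. \tag{1}$$

The click through rate at step $t$ is $\mathrm{CTR}_t(B)=1-S(B,\mathbf q_t)$. It is monotone and submodular in $B$.

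### 3.2 Regret

The sequential algorithm SEQ fills the slots in turn, each time adding the advert that most increases the CTR. Let $A_t^i$ be the set of the first $i$ adverts displayed. The *slot regret* is $G_T=\sum_t g_t$, where

$$g_t=\sum_{i=1}^m\Big[\max_{a\notin A_t^{i-1}}\mathrm{CTR}_t(A_t^{i-1}\cup\{a\})-\mathrm{CTR}_t(A_t^i)\Big].$$

This is the usual quantity in analyses of online greedy methods (Streeter & Golovin 2008, Yue & Guestrin 2011).

Edwards & Leslie (2020) compare policies with SORACLE, which runs SEQ with the true model. Let $R_T$ be the total CTR of SORACLE minus that of the policy. Call a problem *$\delta$-separated*, for $0<\delta\le1$, if at every step each of the first $m-1$ choices of SORACLE beats all other available adverts by at least $\delta$. There is no condition on the last slot.

**Proposition 3.2.**

*(a) For all $t$, $\ \mathrm{CTR}_t(A_t)\ge(1-1/e)\max_{|B|=m}\mathrm{CTR}_t(B)-g_t$.*

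*(b) On $\delta$-separated problems, $R_T\le G_T/\delta$.*

*(c) Under PCM or TCM, if a polynomial-time policy has $\mathbb E R_T\le\mathrm{poly}(k,n)T^\beta$ on all problems for some $\beta<1$, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* See Appendix A.1. □

Part (c) shows why a comparison with SORACLE needs some restriction such as separation.

### 3.3 The Regret Exponents

A policy is *efficient* if its running time is polynomial in $k$, $n$, $T$ and the bit length of the contexts, which are taken to be rational. It *has exponent $\beta$* if there are constants $C,c$ such that

$$\mathbb E G_T\le C(knm)^cT^\beta$$

for all sizes, horizons, weights and context sequences.

The lower bound uses the following assumption, in which arithmetic is modulo 2.

**Assumption 3.3** (Learning Parity with Noise, LPN). *Draw $\sigma$ uniformly from $\{0,1\}^N$. An LPN sample is $(z,\langle z,\sigma\rangle+\nu)$, with $z$ uniform and $\nu\sim\mathrm{Bernoulli}(1/4)$ independent. No randomised algorithm running in time $2^{O(\sqrt N)}$ distinguishes independent LPN samples from uniform samples with advantage at least $1/2$ for all large $N$.*

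Hardness at this level for constant noise is the assumption used by Yu & Zhang (2016). The algorithm of Blum et al. (2003) takes the much longer time $2^{O(N/\log N)}$.

**Theorem 3.4.** *Fix either PCM or TCM.*

*(i) The infimum of the exponents of all policies is $1/2$.*

*(ii) There is an efficient policy that has exponent $\beta$ for every $\beta>2/3$.*

*(iii) Under Assumption 3.3, no efficient policy has an exponent below $2/3$.*

*The same statements hold if exponents are defined by requiring $\mathbb E R_T\le C(knm/\delta)^cT^\beta$ on all $\delta$-separated problems.*

*Proof.* The upper bounds are Theorems 4.1 and 5.1, and pass to $R_T$ by Proposition 3.2(b). When $n=m=1$ both regrets are those of an ordinary Bernoulli bandit, for which order $\sqrt T$ is unavoidable (Auer et al. 2002). Part (iii) for $R_T$ is Theorem 6.1 with $\alpha=\beta$, and it passes to $G_T$ by Proposition 3.2(b). □

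## 4 Inference

This section first shows what exact inference achieves. It then gives a polynomial-time method for predicting CTRs without estimating any weights.

### 4.1 Exact Bayesian Updating

Give the weights independent $Beta(1,1)$ priors and update them exactly, using the likelihood of the outcomes under the true click model. Algorithm 1 then randomises in each slot by the rule of Abe & Long (1999).

> **Algorithm 1** Exact Bayesian List Selection
>
> **Input:** The posterior for the weights; $\mathbf q_t$; $\kappa=\lceil\sqrt{mT/n}\,\rceil$.
>
> **for** $i=1,\dots,m$ **do**
> 1. For each unused advert $a$, find the posterior mean $\bar\Delta(a)$ of the increase in CTR from adding $a$. Let $\hat a$ maximise $\bar\Delta$.
> 2. Fill slot $i$ with each unused $a\ne\hat a$ with probability $1/[k+\kappa(\bar\Delta(\hat a)-\bar\Delta(a))]$, and otherwise with $\hat a$.
>
> **Output:** The list $A_t$.

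**Theorem 4.1.** *Under PCM or TCM, for any weights and contexts, Algorithm 1 has $\mathbb E G_T=O\big(k\sqrt{mnT}\log(2kmT)\big)$. The same holds if $x_t$ is revealed after step $t$ and included in the update. Under PCM that version is efficient.*

*Proof.* See Appendix A.2. □

### 4.2 Prediction without Weights

We keep a *dictionary* $\mathcal D$ of nonempty sets of at most $m$ adverts, and put $d=|\mathcal D|+1$. For a set $D$, write $D_{\le i}$ for its $i$ smallest elements and $D_{>i}$ for the rest. This numerical order is unrelated to the order of display.

The *table* of $\mathcal D$ consists of the heads $D_{\le i}$ and the splices $D_{\le i}\cup E_{>i}$, for $D,E\in\mathcal D$ and $1\le i\le\min(|D|,|E|)$. It has at most $md^2$ sets, each of size at most $m$.

Suppose that we have estimates $F(B)$ of $S(B,\mathbf q)$ on the table, and wish to predict $S(A,\mathbf q)$ for a new set $A=\{a_1<\dots<a_\ell\}$. Let $\mathcal D_i$ contain the dictionary sets whose $i$th smallest element is $a_i$. We try to imitate $A_{\le i}$ by a linear combination of their heads.

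The imitation of $A_{\le i-1}$, followed by $a_i$, should behave like the imitation of $A_{\le i}$. For $\boldsymbol\lambda\in[-1,1]^{\mathcal D}$, $1\le i\le\ell$ and $E\in\mathcal D_i$, we measure the discrepancy by

$$\mathrm{Res}_{i,E}(\boldsymbol\lambda;F)=\sum_{D\in\mathcal D_{i-1}}\lambda_DF(D_{\le i-1}\cup E_{>i-1})-\sum_{D\in\mathcal D_i}\lambda_DF(D_{\le i}\cup E_{>i}). \tag{2}$$

When $i=1$ the first sum is replaced by $F(E)$.

> **Algorithm 2** Spliced Prediction
>
> **Input:** A dictionary $\mathcal D$; estimates $F$ on its table; a set $A$ of size $\ell$.
> 1. By linear programming, find $\boldsymbol\lambda\in[-1,1]^{\mathcal D}$ minimising $\max_{i,E}|\mathrm{Res}_{i,E}(\boldsymbol\lambda;F)|$. An empty maximum is zero.
> 2. Compute $\sum_{D\in\mathcal D_\ell}\lambda_DF(D_{\le\ell})$ and clip it to $[0,1]$.
>
> **Output:** The resulting prediction $\hat S(A)$.

### 4.3 Prediction Analysis

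For the analysis only, define $\boldsymbol\phi(A)\in\mathbb R^{2kmr}$. It has a block of length $2r$ for each pair $(i,a)$ with $i\le m$ and $a\le k$. For $i\le\ell$, block $(i,a_i)$ equals $(\mathbf v(A_{\le i}),\mathbf v(A_{>i}))$. All other blocks are zero. Say that $\mathcal D$ *spans* $A$ if

$$\Big\|\boldsymbol\phi(A)-\sum_{D\in\mathcal D}\lambda^*_D\boldsymbol\phi(D)\Big\|_\infty\le\frac1T\quad\text{for some }\boldsymbol\lambda^*\in[-1,1]^{\mathcal D}. \tag{3}$$

**Lemma 4.2.** *If $\mathcal D$ spans $A$, and $|F(B)-S(B,\mathbf q)|\le\eta$ on the table, then*

$$|\hat S(A)-S(A,\mathbf q)|\le5md^2(\eta+1/T).$$

**Lemma 4.3.** *Suppose that a dictionary is built by at most $T$ additions, each of a set not spanned by its predecessors. Then $|\mathcal D|\le2kmr\log_2(1+T^3)$.*

*Proof of both lemmas.* See Appendix A.3. □

A large prediction error therefore proves that a set is not spanned, and only a few such sets can ever be added. Neither lemma involves a condition number or any identifiability of the weights.

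## 5 Exploring the Advert Sets

It remains to estimate the table and to detect large errors. Both are done with *probes*.

A probe has a set $B$ and a rate $\gamma$, and is started at the end of some step $s$. At each later step, until it is deleted, it is selected with probability $\gamma$. We then display $B$ in the first $|B|$ slots, fill the others arbitrarily, and record $Y_t=1$ if nothing in $B$ is clicked and $Y_t=0$ otherwise. Its estimate of $\boldsymbol\theta_B$ is

$$\hat{\boldsymbol\theta}=\Big(I+\sum\mathbf q_t\mathbf q_t^\top\Big)^{-1}\sum\mathbf q_tY_t,$$

with sums over the steps at which it was selected. We describe its accuracy using *all* the contexts seen since it started:

$$V_{s,t}=I+\sum_{s<u\le t}\mathbf q_u\mathbf q_u^\top,\qquad\|\mathbf q\|_{s,t}^2=\mathbf q^\top V_{s,t}^{-1}\mathbf q.$$

An *audit* is a probe that checks an earlier prediction using later users. Large errors matter even if they are rare, but are cheap to confirm. Small errors matter only if they are frequent, but are expensive to confirm. We therefore start many slow audits and a few fast ones.

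The method works with any polynomial-time set choosing algorithm that requests the CTRs of at most $K$ nonempty sets, each of size at most $m$. For SEQ we take $K=km$. Put

$$J=\lceil\tfrac13\log_2T\rceil,\qquad h=2^{-J},\qquad L=\lceil\log_2(12mKT^4)\rceil,\qquad b=6nL.$$

For each *level* $j=1,\dots,J$, put $\rho_j=h^22^{-j}$ and $\gamma_j=h^22^j$.

> **Algorithm 3** Audited List Selection
>
> **Input:** $k,n,m,T$; a set choosing algorithm. Begin with $\mathcal D=\emptyset$, $s=0$ and no probes.
>
> **for** $t=1,\dots,T$ **do**
> 1. If the rates of the current probes sum to more than 1, halt and display arbitrary lists from now on.
> 2. Observe $\mathbf q_t$. For each $B$ in the table set $F(B)=\mathbf q_t\cdot\hat{\boldsymbol\theta}$, using its table probe. Set $\tau_t=5md^2\big(bh^{-1/2}\|\mathbf q_t\|_{s,t-1}+1/T\big)$.
> 3. Run the set choosing algorithm. Answer a request for $A$ with $1-\hat S_t(A)$, where $\hat S_t(A)$ comes from Algorithm 2.
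> 4. Select at most one probe, each with probability equal to its rate. Display its set and update it. If none is selected, display the list from line 3.
> 5. Independently for each requested $A$ and each level $j$, with probability $\rho_j$ start an audit of $A$ with rate $\gamma_j$.
> 6. An audit of $A$ at level $j$, started at step $t'$, *signals* if its current estimate satisfies
> $$|\hat S_{t'}(A)-\mathbf q_{t'}\cdot\hat{\boldsymbol\theta}|>\tau_{t'}+b\gamma_j^{-1/2}\|\mathbf q_{t'}\|_{t',t}.$$
> If any audit signals, add the set of one such audit to $\mathcal D$ and delete all probes. Then start a probe of rate $h$ for each set in the new table, and put $s=t$.
>
> **Output:** The $T$ displayed lists.

If the list from line 3 is displayed at step $t$, let $e_t$ be the largest error among the answers given in that line. Otherwise let $e_t=1$.

**Theorem 5.1.** *Algorithm 3 runs in time polynomial in $k,n,T,K$ and the bit length of the contexts. For any click model with $r$ types and any, possibly adaptive, sequence of contexts,*

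$$\mathbb E\sum_{t=1}^Te_t=O\Big(\big[m(kmnr)^{5/2}+K\big]L^6\,T^{2/3}\Big).$$

*In particular, with SEQ as the set choosing algorithm, $\mathbb E G_T=O\big(m^2(kmnr)^{5/2}L^6\,T^{2/3}\big)$.*

*Proof.* See Appendix C. □

The policy uses neither $r$ nor the form of the click model. The main difficulty in the proof is that later contexts can be chosen so that a given audit never learns anything relevant. We show that they cannot do this to many audits in succession.

## 6 Computational Limits

We now construct problems on which efficient policies cannot improve on this exponent. All weights are 0 or 1, so PCM and TCM coincide. Arithmetic on bits is modulo 2.

Fix an integer $p\ge2$ and a rational $\varepsilon\in(0,1/2]$. There is an advert $(j,u)$ for each $j\in\{1,\dots,p\}$ and $u\in\{0,1\}^p$, and there are two further adverts $a^0,a^1$. Thus $k=p2^p+2$, and we take $m=p+1$.

Each advert has its own *simple* state, attracted by that advert alone. There are also $2^{p+2}$ *rare* states $(\omega,l)$, with $\omega\in\{0,1\}^p$ and $l\in\{1,2,3,4\}$. Hence $n\le3k$.

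At each step, independently, draw $z=(z_1,\dots,z_p)$ uniformly with $z_j\in\{0,1\}^p$. The context $\mathbf q(z)$ is proportional to the following masses, whose total $Z$ is at most $2k$.

| State | Mass |
|---|---|
| Simple state of $(j,z_j)$ | $2+j$ |
| Simple state of $a^0$ or of $a^1$ | $2$ |
| Any other simple state | $1$ |
| Any rare state | $\varepsilon2^{-p-2}$ |

The problems differ only in the behaviour of the rare states.

- In the *null problem*, $(\omega,l)$ is attracted by $(j,u)$ exactly when $\omega_j=1$, and by $a^i$ exactly when $i\equiv l\pmod2$.
- In the *planted problem* with secret $\sigma=(\sigma_1,\dots,\sigma_p)$, $\sigma_j\in\{0,1\}^p$, it is attracted by $(j,u)$ exactly when $\omega_j+\langle u,\sigma_j\rangle=1$. It is attracted by $a^i$ exactly when $i=\omega_1+\dots+\omega_p+\mathbb 1_{\{l=4\}}$.

**Theorem 6.1.** *All these problems are $1/(4k)$-separated, and on them SORACLE always chooses an optimal list. Suppose that Assumption 3.3 holds, and fix $c>0$ and $\alpha,\beta\ge0$ with*

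$$\alpha+2\beta<2.$$

*Then no efficient policy satisfies, for all large $p$ and all $T$ and $\varepsilon$, both $\mathbb E R_T\le k^cT^\alpha$ on the null problem and $\mathbb E R_T\le k^cT^\beta$ on every planted problem.*

*Proof.* See Appendix D. □

The context dictates $p$ of the adverts, and on a planted problem the best remaining advert is $a^{\langle z,\sigma\rangle}$. A policy that follows the context sees only noisy parities of $\sigma$. To obtain information that it can decode, it must display lists that it already knows to be inferior.

Taking $\alpha$ small gives a further consequence. On the null problem every list is either optimal or loses at least $1/(4k)$, so one might hope for regret logarithmic in $T$. Under Assumption 3.3, an efficient policy with regret $\mathrm{poly}(k,\log T)$ there cannot have any exponent below 1.

## 7 Discussion

The two obstacles raised by Edwards & Leslie (2020) turn out to be of different kinds. Failure to identify the weights does not prevent efficient learning. The difficulty of exact updating, however, has a real cost. Under Assumption 3.3, no polynomial-time approximation to the posterior, combined with any efficient exploration rule, recovers the exponent that exact updating achieves.

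The results determine exponents of $T$. The polynomial in Theorem 5.1 is large, and we do not claim that Algorithm 3 is practical as it stands. The lower bound is a worst case in which $m$ grows like $\log k$. Some growth is needed, since for fixed $m$ every list can be treated as a separate arm. The lower bound applies to slot regret and SORACLE regret, and not to the weaker requirement of earning a $1-1/e$ fraction of the optimal clicks. The best polynomial factor in Theorem 5.1 remains open.

## A Derivations for Sections 3 and 4

### A.1 Proof of Proposition 3.2

(a) Let $\mathrm{OPT}$ be the optimal CTR. By monotonicity and submodularity, some advert adds at least $(\mathrm{OPT}-\mathrm{CTR}_t(B))/m$ to any set $B$ of size below $m$. So filling slot $i$ leaves a shortfall from $\mathrm{OPT}$ of at most $1-1/m$ times the previous shortfall, plus the $i$th term of $g_t$. Iterate, and use $(1-1/m)^m\le1/e$.

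(b) If $A_t$ first departs from SORACLE's list before slot $m$, then $g_t\ge\delta$, while the loss in CTR is at most 1. Otherwise the loss equals $g_t$.

(c) Take an instance of exact cover by 3-sets, which is NP-complete (Garey & Johnson 1979). Let its $n=3m$ elements be the states and its triples the adverts. Use uniform contexts and $w_{a,x}=\mathbb 1_{\{x\in a\}}$. Choose $T$, polynomial in $k$ and $n$, so that the assumed regret bound is at most $T/(4n)$.

Suppose that an exact cover exists. Form $\mathbf w'$ by multiplying the weights of the adverts outside one such cover by $1-\zeta$, where $\zeta=1/(4mT)$. Under $\mathbf w'$, SORACLE chooses that cover and has CTR 1. Any list that is not an exact cover loses at least $1/n$. So the policy displays an exact cover at some step with probability at least $3/4$.

Runs under $\mathbf w$ and $\mathbf w'$ can be coupled to agree except with probability $mT\zeta=1/4$. Simulating the policy under $\mathbf w$ therefore finds an exact cover with probability at least $1/2$. □

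### A.2 Proof of Theorem 4.1

Consider one slot, given the earlier ones. Let $\Delta(a)$ be the true gain from $a$, maximised at $a^*$. Put $\mathrm{gap}(a)=\bar\Delta(\hat a)-\bar\Delta(a)$ and $\mathrm{err}(a)=\Delta(a)-\bar\Delta(a)$, so that

$$\Delta(a^*)-\Delta(a)=\mathrm{gap}(a)-\mathrm{gap}(a^*)+\mathrm{err}(a^*)-\mathrm{err}(a).$$

Let $a$ be drawn as in Algorithm 1. Every unused advert, including $\hat a$, has probability $\Pr(a)\ge1/(k+\kappa\,\mathrm{gap}(a))$. We have

$$\mathbb E\,\mathrm{gap}(a)\le\frac{k-1}\kappa,\qquad-\mathbb E\,\mathrm{err}(a)\le\frac1\kappa+\frac\kappa4\mathbb E\,\mathrm{err}(a)^2,$$

$$\mathrm{err}(a^*)\le\frac1{\kappa\Pr(a^*)}+\frac\kappa4\Pr(a^*)\,\mathrm{err}(a^*)^2\le\frac k\kappa+\mathrm{gap}(a^*)+\frac\kappa4\mathbb E\,\mathrm{err}(a)^2.$$

The expected loss in this slot is therefore at most $2k/\kappa+(\kappa/2)\mathbb E\,\mathrm{err}(a)^2$.

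Let $P_t$ and $\bar P_t$ be the true and posterior predictive distributions of the outcome given $A_t$. For the advert in slot $i$, $\Delta$ and $\bar\Delta$ are the probabilities of a click in that slot under $P_t$ and $\bar P_t$. By Pinsker's inequality, the squared errors over all slots sum to at most $2\,\mathrm{KL}(P_t\|\bar P_t)$. Writing $\Lambda$ for the likelihood of all $T$ outcomes,

$$\mathbb E G_T\le\frac{2kmT}\kappa+\kappa\,\mathbb E\sum_t\mathrm{KL}(P_t\|\bar P_t)=\frac{2kmT}\kappa+\kappa\,\mathbb E\log\frac{\Lambda(\mathbf w)}{\int\Lambda(\mathbf w')\,d\mathbf w'}. \tag{4}$$

For each state, fix an ordering of the adverts consistent with their true weights. Let $\zeta=1/(mT+1)$, and consider $\mathbf w'=(1-\zeta)\mathbf w+\zeta\mathbf u$, where $\mathbf u\in[0,1]^{kn}$ respects these orderings. Such $\mathbf w'$ have prior mass $\zeta^{kn}(k!)^{-n}\ge(\zeta/k)^{kn}$.

Given the state, a PCM outcome probability is a product of at most $m$ factors $w_{a,x}$ or $1-w_{a,x}$. A nonzero TCM outcome probability is a weight, one minus a weight, or a positive difference of two weights, and the adverts involved are determined by the ordering. Under $\mathbf w'$ each of these quantities is at least $1-\zeta$ times its value under $\mathbf w$. Hence $\Lambda(\mathbf w')\ge(1-\zeta)^{mT}\Lambda(\mathbf w)\ge\Lambda(\mathbf w)/e$.

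The logarithm in (4) is thus at most $1+kn\log(k(mT+1))$. Substituting $\kappa$ gives the bound when $n\le mT$. Otherwise it follows from $G_T\le mT$.

If states are revealed, apply the likelihood argument to the pairs of state and outcome. Discarding the state cannot increase the divergence, so the same bound follows. Under PCM the posterior is then a product of Beta distributions. The posterior mean CTR is found by substituting the posterior mean weights, which takes polynomial time. □

### A.3 Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Put $\zeta=1/T$ and $\boldsymbol\pi=\Pi\mathbf q$, a probability vector. For $\boldsymbol\lambda\in[-1,1]^{\mathcal D}$ define

$$\mathbf y_0=\mathbf 1,\qquad\mathbf y_i=\sum_{D\in\mathcal D_i}\lambda_D\mathbf v(D_{\le i}),\qquad\mathbf f_i=\mathbf y_{i-1}\circ\mathbf v_{a_i}-\mathbf y_i.$$

Note that $\|\mathbf f_i\|_\infty\le2d$. In every union in (2), all elements of the head are smaller than all elements of the tail, so the union is disjoint. Also $E_{>i-1}=\{a_i\}\cup E_{>i}$ for $E\in\mathcal D_i$. By (1), using the true values $S=S(\cdot,\mathbf q)$,

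$$\mathrm{Res}_{i,E}(\boldsymbol\lambda;S)=\boldsymbol\pi\cdot\big(\mathbf f_i\circ\mathbf v(E_{>i})\big). \tag{5}$$

Take $\boldsymbol\lambda^*$ from (3). For this choice, the first half of block $(i,a_i)$ gives $\|\mathbf y_i-\mathbf v(A_{\le i})\|_\infty\le\zeta$. So $\|\mathbf f_i\|_\infty\le2\zeta$ and $|\mathrm{Res}_{i,E}(\boldsymbol\lambda^*;S)|\le2\zeta$. Replacing $S$ by $F$ changes any residual by at most $2d\eta$. The minimiser $\boldsymbol\lambda$ found by Algorithm 2 therefore satisfies

$$|\mathrm{Res}_{i,E}(\boldsymbol\lambda;S)|\le2\zeta+4d\eta\quad\text{for all }i,E. \tag{6}$$

From now on use this $\boldsymbol\lambda$. We have the telescoping identity

$$\mathbf v(A)-\mathbf y_\ell=\sum_{i=1}^\ell\mathbf f_i\circ\mathbf v(A_{>i}).$$

By the second half of block $(i,a_i)$, the vector $\mathbf v(A_{>i})$ is within $\zeta$ of $\sum_{E\in\mathcal D_i}\lambda_E^*\mathbf v(E_{>i})$ in every coordinate. Hence, by (5) and (6),

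$$\big|\boldsymbol\pi\cdot(\mathbf f_i\circ\mathbf v(A_{>i}))\big|\le d(2\zeta+4d\eta)+2d\zeta\le4d^2(\eta+\zeta).$$

Summing gives $|S(A,\mathbf q)-\boldsymbol\pi\cdot\mathbf y_\ell|\le4md^2(\eta+\zeta)$. The unclipped prediction is within $d\eta$ of $\boldsymbol\pi\cdot\mathbf y_\ell$, and clipping cannot increase the error. □

*Proof of Lemma 4.3.* Let $\Phi$ have columns $\boldsymbol\phi(D)$, $D\in\mathcal D$, and let $M=\zeta^2I+\Phi\Phi^\top$ with $\zeta=1/T$. Any $\boldsymbol\phi$ can be written as $\Phi\boldsymbol\lambda+\zeta\mathbf u$, where $\boldsymbol\lambda=\Phi^\top M^{-1}\boldsymbol\phi$ and $\mathbf u=\zeta M^{-1}\boldsymbol\phi$. These satisfy

$$\|\boldsymbol\lambda\|_2^2+\|\mathbf u\|_2^2=\boldsymbol\phi^\top M^{-1}\boldsymbol\phi.$$

A set that is not spanned therefore has $\boldsymbol\phi^\top M^{-1}\boldsymbol\phi>1$, and adding it at least doubles $\det M$. Each column has squared norm at most $2mr$. Bounding the determinant by the trace gives

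$$2^{|\mathcal D|}\le\det(M/\zeta^2)\le(1+T^3)^{2kmr}.\qquad\square$$

## B Lemma B.1

We use two standard facts. First, $\|\mathbf q_t\|_2\le1$ and $\det V_{s,t}=(1+\|\mathbf q_t\|^2_{s,t-1})\det V_{s,t-1}$. Since $x\le2\log(1+x)$ on $[0,1]$,

$$\det V_{s,u}\le(1+T)^n\le2^{nL},\qquad\sum_{s<t\le u}\|\mathbf q_t\|_{s,t-1}^2\le2nL. \tag{7}$$

Second, if $V\succeq V'\succ0$ then all eigenvalues of $V'^{-1}V$ are at least 1, so the largest is at most their product. Hence

$$\frac{\mathbf q^\top V'^{-1}\mathbf q}{\mathbf q^\top V^{-1}\mathbf q}\le\frac{\det V}{\det V'}. \tag{8}$$

**Lemma B.1.** *Consider a probe for $B$ with rate $\gamma$, started at step $s$, and condition on the history up to its start. With probability at least $1-2e^{-L}$, at its start and after every later step $t$ until it is deleted or the policy halts,*

$$|\mathbf q\cdot(\hat{\boldsymbol\theta}-\boldsymbol\theta_B)|\le b\gamma^{-1/2}\|\mathbf q\|_{s,t}\quad\text{for all }\mathbf q.$$

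*Proof.* Let $\xi_u$ indicate that the probe is selected at step $u$, and let $U_t=I+\sum_{s<u\le t}\xi_u\mathbf q_u\mathbf q_u^\top$. The observation noise is conditionally $\frac12$-sub-Gaussian and $\|\boldsymbol\theta_B\|_2\le\sqrt n$. For such a ridge regression, Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-e^{-L}$, for all $t$,

$$\|U_t^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta_B)\|_2\le\tfrac12\sqrt{\log\det U_t+2L}+\sqrt n.$$

The right side is at most $2\sqrt{nL}$.

Next we compare $U_t$ with $V_{s,t}$. For a fixed unit vector $\mathbf z$, let $X_u=(\mathbf z\cdot\mathbf q_u)^2\in[0,1]$. Given the past and $\mathbf q_u$,

$$\mathbb E\,e^{-\xi_uX_u}=1-\gamma(1-e^{-X_u})\le e^{-\gamma X_u/2}.$$

So $\exp\sum_u(\gamma/2-\xi_u)X_u$ is a nonnegative supermartingale. Apply Ville's maximal inequality at each point of a $1/T$-net of the unit sphere, of size at most $(3T)^n\le e^{nL}$. With probability at least $1-e^{-L}$, for all net points and all $t$,

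$$\sum_{s<u\le t}(\gamma/2-\xi_u)X_u\le(n+1)L.$$

Moving $\mathbf z$ by $1/T$ changes each $X_u$ by at most $2/T$. For all unit vectors the sum is therefore at most $(n+1)L+3\le3nL$. It follows that

$$\gamma V_{s,t}\preceq2(U_t-I)+(6nL+1)I\preceq7nL\,U_t.$$

The Cauchy-Schwarz inequality now bounds the error by $2\sqrt{nL}\sqrt{7nL/\gamma}\,\|\mathbf q\|_{s,t}\le b\gamma^{-1/2}\|\mathbf q\|_{s,t}$. □

## C Proof of Theorem 5.1

The dictionary gains at most one set per step, so at most $4mT^3+KT^2$ probes are ever started. All regressions and linear programs have rational data of polynomial length. The test in line 6 can be decided exactly by squaring. This proves the claim on running time.

Note that $T^{-1/3}/2<h\le T^{-1/3}$. Until the final part of the proof we consider only steps before any halt. An *epoch* is a maximal run of steps that use the same dictionary. Define the *excess error* at step $t$ by

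$$X_t=\max_{A\text{ requested}}\big(|\hat S_t(A)-S(A,\mathbf q_t)|-\tau_t\big)_+\in[0,1].$$

Call the first maximising set the *witness*, and call step $t$ *$j$-bad* if $X_t>2^{-j}$.

**Stretches.** Fix a level $j$ and put $\chi_j=\rho_j/(8b^2)$. We divide an epoch that begins after step $s$ into *stretches*. Put $t_0=s$. Given $t_{l-1}$, call a later step $t$ of the epoch *eligible* if it is $j$-bad and

$$\|\mathbf q_t\|^2_{t_{l-1},\,t-1}\le\chi_j.$$

Let $t_l$ be the first eligible step at which the witness is given an audit at level $j$. Stretch $l$ runs from $t_{l-1}+1$ to $t_l$, or to the end of the epoch if there is no such step.

Eligibility is determined before the random choices in line 5. So, conditional on the history at its start, a stretch has more than $\lceil L/\rho_j\rceil$ eligible steps with probability at most $e^{-L}$. There are at most $2T^3$ stretches over all epochs and levels.

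Let $\mathcal E$ be the event that every probe satisfies Lemma B.1 and that no stretch has too many eligible steps. A union bound, taking probes and stretches in order of creation, gives

$$\Pr(\mathcal E^c)\le12mKT^3e^{-L}\le1/T.$$

The next four parts assume $\mathcal E$.

**The dictionary stays small.** If an audit of $A$ started at step $t$ signals, then $|\hat S_t(A)-S(A,\mathbf q_t)|>\tau_t$ by Lemma B.1. At step $t$ the table errors were at most $bh^{-1/2}\|\mathbf q_t\|_{s,t-1}$. By Lemma 4.2, the dictionary does not span $A$. Lemma 4.3 then shows that both $d$ and the number of epochs are at most

$$d_0=3kmrL.$$

**An epoch has few stretches.** Suppose that $t_1<\dots<t_I$ all occur in one epoch, with $I\ge2$, and put $u=t_I-1$. No audit signalled at step $u$.

Fix $l<I$, and let $W=b\gamma_j^{-1/2}\|\mathbf q_{t_l}\|_{t_l,u}$. For the audit of the witness of step $t_l$, the left side of the test in line 6 exceeds $\tau_{t_l}+2^{-j}-W$. As it did not signal, $2W>2^{-j}$, which rearranges to

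$$\|\mathbf q_{t_l}\|^2_{t_l,\,u}>\frac{\gamma_j4^{-j}}{4b^2}=2\chi_j.$$

On the other hand, step $t_l$ was eligible, so

$$\|\mathbf q_{t_l}\|^2_{t_{l-1},\,u}\le\|\mathbf q_{t_l}\|^2_{t_{l-1},\,t_l-1}\le\chi_j.$$

By (8), $\det V_{t_{l-1},u}\ge2\det V_{t_l,u}$. Multiplying over $l<I$ and using (7) gives $I-1\le nL$. An epoch therefore has at most $nL+2\le2nL$ stretches at each level.

**The excess errors are small in total.** By (7), a stretch has at most $2nL/\chi_j$ steps that are $j$-bad but not eligible. It has at most $2L/\rho_j$ eligible steps. So it has at most $18nLb^2/\rho_j$ steps that are $j$-bad, and there are at most $36d_0n^2L^2b^2/\rho_j$ such steps overall.

Each $X_t$ is either at most $h$ or lies in $(2^{-j},2^{1-j}]$ for some $j\le J$. Hence

$$\sum_tX_t\le Th+\sum_{j=1}^J2^{1-j}\,\frac{36d_0n^2L^2b^2}{h^22^{-j}}=O\big(d_0n^4L^5T^{2/3}\big). \tag{9}$$

**The tolerances are small in total.** Apply (7) within each epoch, and then the Cauchy-Schwarz inequality over all steps:

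$$\sum_t\tau_t\le5md_0^2\Big(bh^{-1/2}\sqrt{2nLd_0T}+1\Big)=O\big(md_0^{5/2}(nL)^{3/2}T^{2/3}\big). \tag{10}$$

**Probing and halting.** Let $\Gamma$ be $md_0^2h$ plus the sum of the rates of all audits ever started. Since $\rho_j\gamma_j=h^4$ and $Th^3\le1$,

$$\mathbb E\,\Gamma\le md_0^2h+TKJh^4\le(md_0^2+KL)h.$$

While $d\le d_0$, the total rate of the current probes is at most $\Gamma$. So the expected number of steps with $d\le d_0$ at which a probe is selected is at most $T\,\mathbb E\Gamma$. On $\mathcal E$, halting requires $\Gamma>1$, which has probability at most $\mathbb E\Gamma$. On $\mathcal E$ these two causes therefore contribute at most

$$2T\,\mathbb E\Gamma\le2(md_0^2+KL)T^{2/3} \tag{11}$$

to $\mathbb E\sum_te_t$. The event $\mathcal E^c$ contributes at most 1.

At all other steps $e_t\le\tau_t+X_t$. Adding (9), (10) and (11), and using $r\ge n$, proves the first bound. If SEQ is given answers with error at most $e_t$, it loses at most $2e_t$ in each slot. Since always $g_t\le m$, we have $g_t\le2me_t$ at every step, which proves the second bound. □

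## D Proof of Theorem 6.1

**Optimal lists.** Call a list *regular* for $z$ if it consists, in any order, of $(1,z_1),\dots,(p,z_p)$ and one of $a^0,a^1$. The regular lists are exactly those that cover the largest mass of simple states. These masses are integers and the rare states have total mass $\varepsilon\le1/2$. An irregular list therefore loses at least $1/(2Z)\ge1/(4k)$ against every regular list.

For the same reason SORACLE chooses $(p,z_p),\dots,(1,z_1)$ in turn, each with margin at least $1/(4k)$, and then the better of $a^0,a^1$. This proves the first claim.

On a planted problem, the rare states not attracted by any $(j,z_j)$ are the four with $\omega_j=\langle z_j,\sigma_j\rangle$ for all $j$. Three of these are attracted by $a^{\langle z,\sigma\rangle}$ and one by the alternative. So the wrong regular choice loses $\varepsilon/(2^{p+1}Z)$, and every suboptimal list loses at least

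$$\varepsilon/(2k^2). \tag{12}$$

**Parameters.** Suppose that a policy as in the theorem exists. By increasing them slightly, we may take $c,\alpha,\beta$ to be rational. Fix an integer $C>(3c+5)/(2-\alpha-2\beta)$, and set

$$T=k^C,\qquad M=\lceil80k^{c+1}T^\alpha\rceil.$$

Let $\varepsilon$ be the largest integer power of 2 with $\varepsilon^2\le1/(200M)$.

On the null problem the expected number of irregular lists is at most $4k^{c+1}T^\alpha\le M/20$. By (12), on any planted problem the expected number of suboptimal lists is at most

$$2k^{c+2}T^\beta/\varepsilon=O\big(k^{(3c+5)/2}T^{\beta+\alpha/2}\big)=o(T)\quad\text{as }p\to\infty. \tag{13}$$

**A test for LPN.** We are given $T$ samples $(z^{(t)},y_t)$ in dimension $N$. Put $p=\lceil\sqrt N\rceil$, and pad each $z^{(t)}$ to length $p^2$ with uniform bits, which corresponds to padding the secret with zeros.

Run the policy with contexts $\mathbf q(z^{(t)})$. Draw each user's state from the context, and simulate simple states exactly. For a rare state, draw $o\in\{0,1\}^p$ uniformly. Let $(j,u)$ be attractive exactly when $o_j=1$, and let $a^i$ be attractive exactly when $i=o_1+\dots+o_p+y_t$.

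On a regular step, let $a^{i_t}$ be the member of $\{a^0,a^1\}$ that is displayed. Put

$$H=\sum_{t\text{ regular}}(-1)^{i_t+y_t}.$$

Answer "LPN" if more than $M$ lists are irregular or if $H\ge T/4$. The test takes time polynomial in $k$, which is $2^{O(\sqrt N)}$. Errors from sampling rational probabilities with random bits can be made negligible.

**Uniform samples.** If the $y_t$ are uniform and independent, the policy faces exactly the null problem. By Markov's inequality, more than $M$ lists are irregular with probability at most $1/20$. Also $y_t$ is independent of the past and of $A_t$, so the Azuma-Hoeffding inequality gives $\Pr(H\ge T/4)\le e^{-T/32}$. For large $N$ the test answers "LPN" with probability at most $1/10$.

**LPN samples.** Fix $\sigma$. First consider a *true run* of the policy on the planted problem. At each step draw an independent $\nu_t\sim\mathrm{Bernoulli}(1/4)$, use it as $\mathbb 1_{\{l=4\}}$ if the user is rare, and record $y_t=\langle z^{(t)},\sigma\rangle+\nu_t$.

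Given the past, $z^{(t)}$ and $A_t$, the increment of $H$ has mean $1/2$ if $A_t$ is optimal and at least $-1/2$ otherwise. By (13), with probability $1-o(1)$ at most $T/8$ lists are suboptimal, and these means then sum to at least $3T/8$. By the Azuma-Hoeffding inequality, $H$ falls more than $T/8$ below their sum with probability at most $e^{-T/128}$. For large $N$, a true run thus meets the criterion for answering "LPN" with probability at least $9/10$.

Now compare the true run with the simulation on LPN samples. In both, record $z^{(t)}$, $A_t$, $y_t$ and the outcome, in that order. Stop as soon as irregular list number $M+1$ is chosen, before its outcome. The stopped record determines the answer, and the two processes can differ only in the conditional distributions of the outcomes.

On a regular step these distributions agree. Indeed, for a rare user in the true run, the bits $o_j=\omega_j+\langle z^{(t)}_j,\sigma_j\rangle$ are independent and uniform, and they indicate which of the displayed $(j,z^{(t)}_j)$ are attractive. The attractive member of $\{a^0,a^1\}$ has index

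$$\sum_j\omega_j+\nu_t=\sum_jo_j+y_t,$$

exactly as in the simulation.

On an irregular step, the two distributions $P,P'$ differ only through the rare states, which have probability $\varepsilon/Z$. The simple states give each of the $m+1$ outcomes probability at least $1/Z$. Hence

$$\mathrm{KL}(P\|P')\le\sum\frac{(P-P')^2}{P'}\le Z\cdot2(\varepsilon/Z)^2\le\varepsilon^2.$$

By the chain rule, the divergence between the stopped records is at most $M\varepsilon^2\le1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$.

For every $\sigma$, the test therefore answers "LPN" on LPN samples with probability at least $17/20$. Its advantage is at least $3/4$, contradicting Assumption 3.3. □
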